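# Exact Transversals and Near-Optimal List Colorings for Many Matroids with Small Overlaps

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the problem of choosing one element from each of several lists subject to many matroid constraints, where every element occurs in at most $k$ matroids and $k$ is fixed. Suppose that every matroid splits into $N$ independent sets, that lists and ground sets have at most $m$ elements, and that any two of them share $o(N/\log m)$ elements. We prove that lists of size $(1+o(1))N$ then admit a feasible choice, and even a random feasible choice that is exactly uniform on every list. As a consequence, a $k$-matchoid whose matroids are $\Delta$-colorable, have rank at most $r$, and pairwise share $o(\Delta/\log(2r\Delta))$ elements has list chromatic number at most $(1+o(1))\Delta$.**

**We also extend Kahn's list edge-coloring theorem from distinct colors to independent elements of arbitrary matroids. This holds, with no restriction on rank, for hypergraphs of bounded edge size, degree at most $D$ and codegree at most $D/\mathrm{polylog}\,D$, when every list is an independent set of size $(1+\varepsilon)D$ and $D$ is large. Both proofs run a continuous-time swap process in all the matroids at once.**

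## I. Introduction

Dependent rounding turns a fractional solution $x$ into a random integral solution that has mean $x$ and respects the hard constraints. Chekuri, Vondrák and Zenklusen [8] showed that exchange properties provide such a rounding for one matroid and for the intersection of two. With three matroids, the natural relaxation is no longer integral. General results for $k$ matroids therefore lose a factor that grows with $k$: in the objective [9], in the constraints [19], or in the number of colors needed to cover the ground set [2], [4].

When all the matroids have rank one, feasible sets are hypergraph matchings, and there is a classical way around this loss. If any two constraints share few elements, the nibble of Rödl [24] gives almost optimal matchings. Pippenger and Spencer [23] strengthened this to colorings, and Kahn [17] to list colorings. These stronger theorems serve *every* element, rather than most of them. Do they survive when a rank-one constraint is replaced by an arbitrary matroid?

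**Our contribution.** We show that they do, provided the overlaps are smaller by a logarithmic factor (Theorems II.1 and II.2). A second theorem allows a list to lie entirely inside the ground set of a matroid, at the price of a polylogarithmic factor (Theorem II.3). Both rest on the following scheme.

- Partition each matroid into independent sets, called *layers*.
- Let elements arrive at random for a short time. Each matroid contracts the arrivals it can accept, and swaps at most one element out of every layer to make room.
- Discard the elements that were swapped out anywhere, and repack the others into fewer layers.

The main difficulty is the last step. Repacking takes place in a contracted matroid, which depends on the same randomness that decides which elements survive. We therefore let each matroid evolve without regard to the decisions of the others. We can then condition on its entire history and still control the deletions made elsewhere.

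**Discussion of prior techniques.** Matroid circuits can be arbitrarily long, and general matroids cannot be replaced by partition matroids at a constant loss [1]. Thus the hypergraph theorems do not apply directly. Arndt et al. [4] used a later form of swap rounding to color two $\Delta$-colorable matroids on $n$ elements with $(1+o(1))\Delta$ colors when $\Delta\gg\log n$. This extends a covering theorem of Montgomery and Sauermann [22]. For $k$ matroids, $(2k-1)\Delta$ colors suffice [2]; see [3] for more recent work. Without a condition on overlaps, truncated projective planes show that $(k-1)\Delta$ colors can be necessary.

Several of our tools are borrowed. The nibble, with equalizing deletions and the local lemma, follows Kahn [17] and Molloy and Reed [21]. The formulation by transversals and the use of reserves appear, for hypergraphs, in Delcourt and Postle [10]. Random contraction is analyzed through base exchanges in [7], and swaps driven by a Poisson process are used in [12]. Union bounds over flats are used in [18], [4]. Our completion lemma adapts Haxell's alternating argument [15].

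**Organization.** Sections II and III give the results and their applications. Section IV describes the process for one matroid. Section V proves Theorem II.1, and Section VI proves Theorem II.3.

### A. Preliminaries

**Colorable sets.** A set is *$N$-colorable* in a matroid if it is a union of $N$ independent sets. By the matroid union theorem [25, Chapter 42], the $N$-colorable sets form a matroid, and $S$ is $N$-colorable exactly when $|U|\le N\,\mathrm{rank}(U)$ for all $U\subseteq S$. We write $P(\mathcal M)$ for the independent set polytope of $\mathcal M$.

**Exchanges.** We need one exchange property.

**Lemma I.1.** *Let $A,B$ be independent in $\mathcal M$. There is an injection $\pi$ from a subset of $A$ into $B$ such that $B-\pi(e)$ is independent in $\mathcal M/e$ for every $e\in A$. Here $B-\pi(e)$ means $B$ if $\pi(e)$ is undefined.*

*Proof:* Extend $A,B$ to bases $\hat A,\hat B$. By Brualdi's theorem [5], there is a bijection $\pi:\hat A\to\hat B$ that fixes $\hat A\cap\hat B$ and makes every $\hat B-\pi(e)+e$ a base. Restrict it to those $e\in A$ with $\pi(e)\in B$. ∎

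**The local lemma.** We use the following form.

**Lemma I.2** ([11], [13]). *Consider finitely many bad events determined by independent variables. Suppose each has probability at most $p$ and shares variables with at most $d\ge1$ bad events, where $pd\le1/6$. Then with positive probability none occurs. Conditioning on this lowers by at most $6pd$ the probability of any event that shares variables with at most $d$ bad events.*

The last assertion is the bound $\Pr[Y\mid\text{no bad event}]\le(1-3p)^{-d}\Pr[Y]$ of [13], applied to the complementary event.

## II. Our Results

A *$k$-matchoid* consists of matroids $\mathcal M_v$ on subsets $E_v$ of a finite set $E$, with each element in at most $k$ of the $E_v$. A set $X$ is *feasible* if $X\cap E_v$ is independent in $\mathcal M_v$ for all $v$. When $E$ is partitioned into *lists*, a *transversal* is a set with exactly one element from each list. Throughout, $k\ge2$.

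**Transversals.** The lists and the sets $E_v$ together form the indexed family of *constraint sets*. For $b\ge1$ and $m\ge2$, we speak of an *$(L,N,b,m)$-instance* if:

- every list has $L$ elements, and every $E_v$ is $N$-colorable in $\mathcal M_v$;
- any two constraint sets with different indices share at most $b$ elements;
- every constraint set has at most $m$ elements.

**Theorem II.1.** *For every $k$ there is $c>0$ such that the following holds for every $0<\varepsilon\le1$ and every $(L,N,b,m)$-instance with $L\ge(1+\varepsilon)N$.*

*(a) If $b\log m\le c\,\varepsilon^{k+1}N$, there is a feasible transversal.*

*(b) If $b\log m\le c\,\varepsilon^{k+4}N$, there is a random feasible transversal $X$ with $\Pr[e\in X]=1/L$ for every $e\in E$.*

The numbers of lists and matroids are unrestricted. Some slack is necessary: the cyclic Latin square of even order has no transversal, and it gives an instance with $k=2$, $b=1$ and $L=N$.

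**List coloring.** The *list chromatic number* of a matchoid is the least $\ell$ such that, given any $\ell$ allowed colors for each element, there is a coloring whose color classes are all feasible.

**Theorem II.2.** *For every $k$ there is $C$ with the following property. Suppose the matroids of a $k$-matchoid are $\Delta$-colorable, have rank at most $r$, and pairwise share at most $b$ elements, where $\Delta,r,b\ge1$. Then its list chromatic number is at most*
$$\Delta+C\Delta\left(\frac{b\log(2r\Delta)}{\Delta}\right)^{1/(k+1)}.$$

The leading term is optimal. For $r=1$ sharper results are known: Kahn [17] needs only $b=o(\Delta)$, and Molloy and Reed [21] obtain the exponent $1/k$ up to logarithmic factors. The content of Theorem II.2 is that the matroids are arbitrary.

**Independent lists.** In the next theorem each list is contained in the ground set of every matroid that it meets, so Theorem II.1 does not apply. The *codegree* of two vertices in a hypergraph is the number of edges containing both.

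**Theorem II.3.** *For every $k$ and $0<\varepsilon\le1$ there are $C,D_0$ such that the following holds for $D\ge D_0$. Let $H$ be a finite hypergraph with edges of size at most $k$, degrees at most $D$ and codegrees at most $D/\log^C D$. Give its edges disjoint lists of size at least $(1+\varepsilon)D$. For each vertex $v$, let $\mathcal M_v$ be a matroid on the union of the lists at $v$, in which each of these lists is independent. Then there is a feasible transversal.*

These are existence results. We claim neither a running time nor Chernoff bounds for the distribution in Theorem II.1(b), and we leave open whether the logarithmic factors can be removed.

## III. Applications

**Rounding with equality constraints.** Theorem II.1(b) has the following fractional form.

**Corollary III.1.** *For every $k$ there is $c>0$ with the following property. Consider a $k$-matchoid with lists, whose matroids have rank at most $r$, where $r\ge1$. Let $0<\varepsilon\le1$, and let $x\ge0$ have coordinates that are multiples of $1/L$. Suppose that*

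- *$x$ sums to $1$ on every list, and $(1+\varepsilon)x|_{E_v}\in P(\mathcal M_v)$ for all $v$;*
- *any two constraint sets share $x$-mass at most $\beta$, where $1/L\le\beta\le c\,\varepsilon^{k+4}/\log(2rL)$.*

*Then $x$ is the mean of a random feasible transversal.*

*Proof:* Replace each $e$ by $Lx_e$ parallel copies and put $N=\lceil L/(1+\varepsilon)\rceil$. By matroid union, this gives an $(L,N,\beta L,2rL)$-instance. For small $c$ the hypothesis forces $L\ge8/\varepsilon$, so $(1+\varepsilon/2)N\le L\le2N$. Apply Theorem II.1(b) with $\varepsilon/2$. ∎

In particular, for any linear cost, some feasible transversal costs no more than $x$. Iterative refinement [19] also preserves the cost. It needs no assumption on slack or overlaps, but its output is only $k$-colorable in each matroid.

**List coloring of matchoids.**

*Proof of Theorem II.2:* Use the pairs $(e,z)$, where $z$ is a color allowed for $e$, as the ground set. The pairs with a given $e$ form a list. For each $v$ and $z$, impose $\mathcal M_v$ on the pairs $(e,z)$ with $e\in E_v$. The feasible transversals are then the valid colorings, and any two constraint sets share at most $b$ pairs.

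Let $\varepsilon=(b\log(2r\Delta)/(c\Delta))^{1/(k+1)}$, with $c\le1$ from Theorem II.1. If $\varepsilon\le1$, part (a) applies with $N=\Delta$, $L=\lceil(1+\varepsilon)\Delta\rceil$ and $m=2r\Delta$. If $\varepsilon>1$, lists of size $2k\Delta$ suffice by Lemma V.2 below. ∎

**Edge coloring by vectors.** Applying Theorem II.3 to disjoint copies of the lists gives the following.

**Corollary III.2.** *Fix $\varepsilon>0$ and let $D$ be sufficiently large. Assign to each edge of a simple graph of maximum degree at most $D$ an independent set of size at least $(1+\varepsilon)D$ in a matroid $\mathcal M$. One can choose an element from each set so that the choices at every vertex are distinct and independent.*

For a free matroid this is Kahn's asymptotic bound on the list chromatic index. For complete bipartite graphs it is an asymptotic form of Kahn's basis conjecture (see [16]). That conjecture asks for representatives of an $n\times n$ array of bases of a rank-$n$ matroid that are independent in every row and column. It is false as stated [20], while about half of the rows can always be filled [6]. By Corollary III.2, any square subarray of side at most $n/(1+\varepsilon)$ can be filled when $n$ is large. Theorem II.3 gives the same conclusion for arrays of any fixed dimension, with independence along every axis-parallel line.

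## IV. The swap process for one matroid

The process takes a matroid $\mathcal M$ and $N$ disjoint independent sets, the *active layers*. It may also take a second family of disjoint independent sets, the *passive layers*, which may overlap the active ones. Layers may be empty. Each initially active element has an independent Poisson clock of rate $1/L$. Put $\rho=N/L$.

The process maintains a set $I$, initially empty. For each current active layer $A$ and each current layer $B$, including $B=A$, let $\pi_{A,B}$ be a map given by Lemma I.1 in $\mathcal M/I$. It is chosen by a fixed rule depending only on $I,A,B$. If $\pi_{A,B}(e)=j$, call $e$ a *partner* of $j\in B$. Thus $j$ has at most one partner in each active layer.

> Algorithm **SwapProcess**, run during the time interval $[0,\eta]$:
>
> - When the clock of $e$ rings and $e$ still lies in an active layer $A$, add $e$ to $I$ and delete $\pi_{A,B}(e)$ from every layer $B$. Ignore all other rings.
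> - If $j\in B$ currently has $d$ partners, delete it from $B$ *spontaneously* at rate $(N-d)/L$.

Spontaneous deletions use *private randomness*, independent for different elements and for the active and passive layers. The definition gives three properties.

1. The set $I$ is independent, and every layer is independent in $\mathcal M/I$.
2. Every element of every layer is deleted at total rate exactly $\rho$. A ring deletes at most one element per layer.
3. A passive layer has no effect on $I$ or on any other layer.

To *freeze* a clock means to condition on all its rings in $[0,\eta]$. After freezing, rates refer to the remaining randomness. An element with $d'$ frozen partners is then deleted at rate $\rho-d'/L$, and frozen rings may cause further deletions at fixed times.

The next lemma applies to any finite collection of such processes, which may share clocks.

**Lemma IV.1.** *Let $(S_\tau)_{0\le\tau\le\eta}$ be an adapted shrinking set that loses at most $\beta$ elements at each unfrozen ring or spontaneous deletion. Let $\kappa\ge0$, $h\ge\kappa\eta$ and $0<\gamma\le h$, and put $p=\exp(-\gamma^2y/(4h\beta))$.*

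*(a) Suppose $|S_0|=y$, there are no other removals, and each element is removed at rate at most $\kappa$. Then*
$$\Pr\big[\,|S_\eta|<(\exp(-\kappa\eta)-\gamma)y\,\big]\le p.$$

*(b) Suppose $|S_0|\le y$, and before a stopping time $\sigma$ each element is removed at rate at least $\kappa$. Other removals are allowed. Then*
$$\Pr\big[\,\sigma>\eta,\ |S_\eta|>(\exp(-\kappa\eta)+\gamma)y\,\big]\le p.$$

*Proof:* Put $\lambda=\gamma/(2h\beta)$, so that $\lambda\beta\le1/2$.

For (a), let $\lambda_\tau=\lambda\exp(-\kappa(1+\lambda\beta)(\eta-\tau))$ and $Z_\tau=\exp(-\lambda_\tau|S_\tau|)$. Since $\exp(z)-1\le z(1+z)$ on $[0,1]$, jumps contribute at most $\lambda_\tau(1+\lambda\beta)\kappa|S_\tau|Z_\tau$ to the drift of $Z_\tau$. The derivative of $\lambda_\tau$ cancels this, so $Z_\tau$ is a supermartingale. Moreover $\lambda_0\ge\lambda(\exp(-\kappa\eta)-\gamma/2)$. Markov's inequality gives the bound $\exp(-\lambda\gamma y/2)=p$.

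For (b), let $\lambda_\tau=\lambda\exp(-\kappa(1-\lambda\beta)(\eta-\tau))$. Since $\exp(-z)-1\le-z(1-z)$ for $z\ge0$, the process $\exp(\lambda_\tau|S_\tau|)$ stopped at $\sigma$ is a supermartingale. Other removals only decrease it. Now $\lambda_0\le\lambda(\exp(-\kappa\eta)+\gamma/2)$, and Markov's inequality applies again. ∎

## V. The swap process for many matroids

In this section, implicit constants depend only on $k$. The *slack* of an instance is $\theta=L/N-1$.

### A. One round increases the slack

**Lemma V.1.** *There are $c_0,K>0$, depending only on $k$, with the following property. Consider an $(L,N,b,m)$-instance with slack $\theta>0$. Let $0<\eta\le c_0\min(\theta,1)$, and suppose $\eta^3N\ge Kb\log m$. Then there are integers $L',N'$, depending only on these parameters, and random sets $X$, $E'$ and $I_v$, such that:*

1. *$X$ has at most one element in each list, and $I_v$ is an independent set of $\mathcal M_v$ containing $X\cap E_v$.*
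2. *$E'$ consists of $L'$ elements of each list missed by $X$, and $E'\cap E_v$ is $N'$-colorable in $\mathcal M_v/I_v$.*
3. *$N'\ge N\exp(-k\eta)$, and $\theta'=L'/N'-1$ satisfies $\theta'\ge\theta\exp(k\eta/(k+1))$.*
4. *For every $e\in E$,*
$$\Pr[e\in X]\ge\frac{\eta-O(\eta^2)}{L},\qquad \frac{\Pr[e\in E']}{L'}\ge\frac{1-\eta-O(\eta^2)}{L}.$$

The contracted matroids, restricted to $E'$, thus form an $(L',N',b,m)$-instance. Any feasible transversal of it, together with $X$, is a feasible transversal of the original instance.

*Proof:* Give every element one clock of rate $1/L$. For each $v$, partition $E_v$ into $N$ active layers and run **SwapProcess** with these clocks and no passive layers. Let $I_v$ be its output. In addition, if an element lies in $k'<k$ matroids, kill it spontaneously at rate $(k-k')\rho$.

An element is *alive* until it is killed or is deleted in some matroid. The first time that an alive element of a list rings, put it in $X$ and call the list *served*. Every matroid containing this element accepts it, which gives item 1. Clocks keep running in served lists. Hence the process at $v$ depends only on the clocks of $E_v$ and on its own private randomness.

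Call an element *remaining* if it is alive and its list is unserved. Define
$$L'=\lfloor(\exp(-k\rho\eta)-\eta^2)L\rfloor,\qquad \kappa=(k-1)\rho+\frac{L'}{L}-\frac{k^2b}{L},$$
$$N'=\lceil(\exp(-\kappa\eta)+\eta^2)N\rceil.$$
Order each list uniformly at random. Let $E'$ contain the first $L'$ elements of each unserved list that are alive at time $\eta$, or all of them if there are fewer.

*The parameters.* For large $K$ we have $1/L\le b/N\le\eta^3$. Therefore
$$L'/L=1-k\rho\eta+O(\eta^2),\qquad N'/N=1-((k-1)\rho+1)\eta+O(\eta^2).$$
As $(1+\theta)(1-\rho)=\theta$, it follows that
$$\theta'=\theta+\theta\eta+O((1+\theta)\eta^2).$$
Since $(1+\theta)\eta\le2c_0\theta$, a small enough $c_0$ gives the bound on $\theta'$. The bound on $N'$ holds because $0<\kappa\le k$. This proves item 3.

*The lists stay large.* Call a list *bad* if it has fewer than $L'$ alive elements at time $\eta$. An alive element dies at rate at most $k\rho$. A ring acts in at most $k$ matroids, so it kills at most $kb$ elements of a given list. Apply Lemma IV.1(a) with $\gamma=\eta^2$, $h=k\eta$ and $\beta=(k+1)b$. A list is bad with probability at most
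$$p_0=\exp\left(-\frac{\eta^3N}{4k(k+1)b}\right).$$

*The remaining elements can be repacked.* Call a matroid $\mathcal M_u$ *bad* if no list meeting $E_u$ is bad, but the remaining elements of $E_u$ at time $\eta$ are not $N'$-colorable in $\mathcal M_u/I_u$.

Freeze the clocks of $E_u$ and the private randomness of $u$. This determines $I_u$ and the set $U$ of elements of $E_u$ that are never deleted at $u$. The matroid $\mathcal M^*=(\mathcal M_u/I_u)|U$ is $N$-colorable. Fix a flat $F$ of $\mathcal M^*$ of rank $s\ge1$, so that $|F|\le Ns$. Let $S_\tau$ be the set of remaining elements of $F$ at time $\tau$. Let $\sigma$ be the first time that a list meeting $E_u$ has fewer than $L'$ alive elements.

An unfrozen ring belongs to an element $e\notin E_u$. It affects only the at most $k+1$ constraint sets containing $e$, so it removes at most $(k+1)b$ elements from $S_\tau$.

Now let $j\in S_\tau$ with $\tau<\sigma$. To bound its removal rate from below, count only the clocks of elements lying in exactly one of the constraint sets that contain $j$. This discards at most $kb$ clocks from each such set, and no clock is counted twice.

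- Each matroid other than $\mathcal M_u$ that contains $j$ deletes it at rate at least $\rho-kb/L$.
- The list of $j$ is served at rate at least $(L'-kb)/L$.

Adding the extra killing rate gives a total of at least $\kappa$. By Lemma IV.1(b) with $y=Ns$,
$$\Pr[\sigma>\eta,\ |S_\eta|>N's]\le p_0^{\,s}.$$
There are at most $m^s$ flats of rank $s$, and $\mathcal M^*$ has no loops. By matroid union, $\mathcal M_u$ is bad with probability at most $\sum_{s\ge1}(mp_0)^s$. For large $K$, every bad event therefore has probability at most $p=(2km)^{-20}$.

*The marginals.* At any time $\tau\le\eta$, an element $e$ is remaining with probability at least $1-(k\rho+1)\eta$. Integrating over the ring time of $e$ gives
$$\Pr[e\in X]\ge\frac{\eta}{L}\,(1-(k+1)\eta).$$
Let $Z$ be the final number of alive elements in the list of $e$. Counting clocks as above, each alive element dies at rate at least $k\rho-k^2b/L$. Hence $\mathbf E[Z]\le L'+O(\eta^2L)$, and
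$$\mathbf E[(Z-L')^+]\le\mathbf E[Z]-L'+pL=O(\eta^2L).$$
So the truncation to $L'$ elements discards $e$ with probability $O(\eta^2)$, and
$$\Pr[e\in E']\ge1-(k\rho+1)\eta-O(\eta^2)=(1-\eta-O(\eta^2))\,L'/L.$$

*Avoiding the bad events.* Join two constraint sets if they intersect. This graph has maximum degree at most $km$. A bad event depends only on variables of constraint sets within distance two of its own. The same is true of the events $e\in X$ and $e\in E'$, with distances measured from the list of $e$. Each of these events thus shares variables with at most $(2km)^5$ bad events.

By Lemma I.2 we may condition on no bad event occurring, and then item 2 holds. The conditioning lowers the two marginals by at most $m^{-2}$. Since $L\le m$ and $\eta^2\ge1/m$, this is at most $\eta^2/L$, which proves item 4. ∎

### B. Completing the transversal

**Lemma V.2.** *If every $E_v$ is $N$-colorable and every list has at least $2kN$ elements, there is a feasible transversal.*

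*Proof:* By adding free matroids, assume that every element lies in some $E_v$. When working in $\mathcal M_v$, we intersect all sets with $E_v$. Let $X$ be a feasible partial transversal that misses a list $J$. We show how to serve $J$ as well.

A *chain* for $X$ is a sequence of elements $y_1,\dots,y_t$ with associated sets $K_1,\dots,K_t\subseteq X$. Put $Z_i=\{y_1,\dots,y_i\}\cup K_1\cup\dots\cup K_i$. We require the following.

- The element $y_i$ lies in $J$ or in the list of an element of $K_1\cup\dots\cup K_{i-1}$.
- It is not spanned by $Z_{i-1}$ in any matroid containing it.
- The set $K_i$ consists of the elements of $X\setminus Z_{i-1}$ that lie, for some $v$, in a circuit of $(X\setminus Z_{i-1})+y_i$ in $\mathcal M_v/Z_{i-1}$.

By induction, $X\setminus Z_i$ is independent in every $\mathcal M_v/Z_i$. Indeed, if $(X\setminus Z_{i-1})+y_i$ is independent in $\mathcal M_v/Z_{i-1}$, this is immediate. Otherwise $y_i$ is spanned there by $K_i$, so contracting $K_i+y_i$ has the same effect as contracting $K_i$. It also follows that if $K_i=\emptyset$, then $y_i$ is not spanned by $X\cup Z_{i-1}$ in any matroid.

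A chain with all $K_i$ nonempty can be extended. To see this, let $s=\sum_i|K_i|$. The permitted lists contain at least $2kN(s+1)$ elements. As $|Z_t|\le2s$, the number of elements spanned by $Z_t$ in some matroid is at most
$$N\sum_v|Z_t\cap E_v|\le2kNs.$$
The $K_i$ are disjoint, so repeated extension ends in a *complete* chain, one in which only the last set $K_t$ is empty.

Among all $X$ serving the same lists and all their complete chains, choose one that minimizes $(|K_1|,\dots,|K_t|)$ lexicographically. If $y_t\in J$, then $X+y_t$ is the desired set.

Otherwise $y_t$ lies in the list of some $f\in K_i$ with $i<t$. The set $X'=X-f+y_t$ is feasible and serves the same lists as $X$. Since $y_t$ is nowhere spanned by $X\cup Z_{t-1}$, the circuits that define $K_1,\dots,K_i$ for $X'$ are exactly the old ones that avoid $f$. Hence $y_1,\dots,y_i$ is a chain for $X'$ with the same $K_1,\dots,K_{i-1}$ and a smaller $K_i$. Completing it contradicts minimality. ∎

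### C. Proof of Theorem II.1

*Part (a).* While $L<2kN$, apply Lemma V.1 with $\eta=c_0\min(\theta,1)$. By item 3, the quantity $N\theta^{k+1}$ never decreases. Since $\theta<2k$ and $k+1\ge3$,
$$\eta^3N\ge c_0^3(2k)^{-(k+1)}N\theta^{k+1}.$$
For small $c$, the hypothesis of the lemma therefore holds in every round. The slack grows by at least a fixed factor per round, so eventually $L\ge2kN$. Lemma V.2 completes the transversal.

*Part (b).* By separation, it suffices to find, for every $w\in\mathbb R^E$, a feasible transversal of cost at most $w(E)/L$. Keep only the $L_0=\lceil(1+\varepsilon/2)N\rceil$ cheapest elements of each list. For small $c$ we have $N\ge10/\varepsilon$, and so $L_0\le(1-\varepsilon/5)L$.

Let $\eta=c_1\varepsilon$, where $c_1$ is small in terms of $k$. Let $T$ be the least integer with $\exp(k\eta T)\ge(20k/\varepsilon)^{k+1}$. Apply Lemma V.1 for $T$ rounds. The number of layers stays $\Omega(\varepsilon^{k+1}N)$, so the lemma applies throughout if $c$ is small. The final slack is at least $10k$, and Lemma V.2 completes the transversal.

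By item 4, each kept element is chosen with probability at least
$$\frac{\eta-O(\eta^2)}{L_0}\sum_{t<T}(1-\eta-O(\eta^2))^t\ \ge\ \frac{(1-O(\eta))(1-\exp(-\eta T))}{L_0}\ \ge\ \frac{1-\varepsilon/5}{L_0}\ \ge\ \frac1L .$$
In each list, the distribution of the chosen element is therefore obtained from the uniform one by moving mass from discarded elements to kept elements, which cost no more. The expected cost is at most $w(E)/L$. ∎

## VI. Independent lists

In Theorem II.3, serving an edge removes a whole independent set from a matroid. The argument above then fails in two places. The jumps are too large for a union bound over flats, and freezing the clocks at a vertex determines which of its edges ring. We handle the first problem by supermodularity. We handle the second by repacking *before* contracting.

### A. Thinning a union of colorable sets

**Lemma VI.1.** *Let $A_1,\dots,A_q$ be disjoint $n$-colorable sets in a matroid, with union $A$. Let $J_i\subseteq A_i$ be mutually independent random subsets, each containing any given element with probability at most $p\le1$. If $\gamma>0$ and $\ell\ge(p+\gamma)q$ is an integer, then $\bigcup_iJ_i$ fails to be $n\ell$-colorable with probability at most $|A|\exp(-2\gamma^2q)$.*

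No independence is assumed within a set $J_i$.

*Proof:* Let $\nu(S)$ be the least number of deletions that make $S$ an $n\ell$-colorable set. By matroid union, $\nu$ is the nullity function of a matroid, so it is monotone and supermodular. For any such function $g$ on $A_i=\{j_1,\dots,j_s\}$,
$$g(J_i)\le g(\emptyset)+\sum_{j_t\in J_i}\big(g(\{j_1,\dots,j_t\})-g(\{j_1,\dots,j_{t-1}\})\big).$$
This gives the standard inequality $\mathbf E[g(J_i)]\le(1-p)g(\emptyset)+p\,g(A_i)$.

We may thus replace the $J_i$, one at a time, by independent choices of $A_i$ with probability $p$ and $\emptyset$ otherwise, without decreasing $\mathbf E[\nu(\bigcup_iJ_i)]$. After this replacement, $\nu$ vanishes unless more than $\ell$ sets are chosen. By Hoeffding's inequality, its expectation is at most $|A|\exp(-2\gamma^2q)$. Since $\nu$ takes nonnegative integer values, the claim follows. ∎

### B. Proof of Theorem II.3

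Add private vertices with free matroids so that every edge has exactly $k$ vertices. Choose constants $\eta>0$ and then $T$ so that
$$\exp(-\eta T)+7k\eta<\frac{\varepsilon}{3k}\exp(-4k/\varepsilon).\tag{1}$$
Put $C=16T+2$, $\gamma=1/\log D$, $q=\lceil\log^4D\rceil$ and $\Lambda=q^{2T}$. Write $b=D/\log^CD$ for the codegree bound. Asymptotic notation now refers to $D\to\infty$. In particular, $\Lambda^2b+\Lambda^3=o(\gamma D)$.

**The invariant.** We perform $T$ rounds. Every edge is *open*, *served* or *abandoned*. Before round $t$, each vertex $v$ has an independent set $I_v$ containing the chosen elements of its served edges, and the following hold.

1. Each open edge has a *main list* of size $L_t$.
2. The open edges at each $v$ are partitioned into $g_t$ possibly empty *blocks* of at most $q^{2t}$ edges. The union of the main lists in a block is $n_t$-colorable in $\mathcal M_v/I_v$.
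3. Each edge has a *reserve list* of size $Q_t$, independent in $\mathcal M_v/I_v$ at each of its vertices $v$.
4. Each vertex lies in at most $d_t$ open edges and at most $f_t$ abandoned edges.

Initially all edges are open and $I_v=\emptyset$. Choose disjoint main and reserve sublists of sizes $L_0=\lfloor(1+\varepsilon/2)D\rfloor$ and $Q_0=\lfloor\varepsilon D/2\rfloor$. Blocks have at most one edge, $n_0=1$, and $g_0$ is the least multiple of $\Lambda$ that is at least $D$. Set $d_0=D$ and $f_0=0$.

With $\rho_t=g_tn_t/L_t$, define
$$\ell=\lceil(\exp(-\eta)+\gamma)q\rceil,\qquad \ell_t=\lceil(\exp(-(k-1)\rho_t\eta)+2\gamma)q\rceil,$$
$$g_{t+1}=g_t/q^2,\qquad n_{t+1}=n_t\ell\ell_t,$$
$$L_{t+1}=\lfloor(\exp(-k\rho_t\eta)-\gamma)L_t\rfloor,\qquad Q_{t+1}=\lfloor(\exp(-k\rho_t\eta)-\gamma)Q_t\rfloor,$$
$$d_{t+1}=(\exp(-\eta)+\gamma)d_t,\qquad f_{t+1}=f_t+3k\eta^2d_t.$$
Then $\rho_0\le1-\varepsilon/3+o(1)$ and $\rho_{t+1}=\rho_t\exp(-\eta(1-\rho_t))+o(1)$. For large $D$ and $t\le T$, it follows that
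$$\Omega(1)\le\rho_t\le\exp(-\varepsilon\eta t/3).$$
Consequently $n_t\le q^{2t}$, the numbers $L_t,Q_t,d_t$ are all $\Theta(D)$, and $\eta\sum_{t<T}\rho_t\le4/\varepsilon$. Hence
$$Q_T\ge\frac{\varepsilon}{3}\exp(-4k/\varepsilon)D,\qquad d_T+f_T\le(\exp(-\eta T)+7k\eta)D.$$
By (1), $Q_T>k(d_T+f_T)$.

After the last round, we can therefore serve the unserved edges greedily from their reserves. At each vertex $v$ of an edge, the earlier greedy choices span at most $d_T+f_T$ elements of its reserve in $\mathcal M_v/I_v$, because that reserve is independent. So some reserve element is available at all $k$ vertices. It remains to maintain the invariant.

**One round.** At each vertex $v$, say that two blocks *conflict* if they contain edges with a common vertex other than $v$. A block conflicts with at most $k\Lambda b<g_t/q^2$ others. The Hajnal–Szemerédi theorem [14] states that a graph of maximum degree less than $s$ has a proper $s$-coloring whose class sizes differ by at most one. We can thus merge the blocks, $q^2$ at a time and without conflicts, into *new blocks*. Divide each new block into $q$ *middle blocks*, each made of $q$ old blocks.

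Give every main element of an open edge a clock of rate $1/L_t$ on $[0,\eta]$. Call an open edge *silent* if none of its clocks rings. At each $v$, run **SwapProcess** in $\mathcal M_v/I_v$ with the following layers.

- The active layers are the $g_tn_t$ sets supplied by invariant 2.
- Each reserve list at $v$ is a passive layer.
- For each middle block, take a largest $n_t\ell$-colorable subset of the main elements of its silent edges, and split it into $n_t\ell$ passive layers by a fixed rule.

The last kind of layer depends on future rings, but only on those in its own middle block. Once these clocks are frozen, property 3 of Section IV lets us analyze the layer as usual.

Add the accepted elements to $I_v$. The silent edges stay open. Call a main element *dead* once it has been deleted from an active layer at some vertex. A non-silent open edge is served by its first ringing element if that element is not dead when it rings, and is abandoned otherwise. An element *survives* if it lies in a passive layer at all its $k$ vertices at time $\eta$.

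We bound five kinds of bad events, each by $\exp(-\log^2D)$.

*(i) The silent main lists of a middle block are not $n_t\ell$-colorable at the start of the round.* Edges are silent independently, with probability $\exp(-\eta)$. Apply Lemma VI.1 to the $q$ old blocks.

*(ii) Passive deletions leave fewer than $L_{t+1}$ main elements of a silent edge, or fewer than $Q_{t+1}$ reserve elements of an edge.* For a main list, freeze the clocks in the $k$ middle blocks containing its edge. The number of frozen rings is Poisson with mean at most $k\Lambda$. Outside an event of probability $\exp(-\sqrt D)$, it is at most $\sqrt D$. Any ring deletes at most $k\Lambda$ elements of the list, so the frozen rings account for $o(\gamma L_t)$ deletions. The other deletions occur at rate at most $k\rho_t$ per element. Apply Lemma IV.1(a) to the set of elements not removed by those other deletions, with deviation $\gamma/2$. For a reserve list the lemma applies without freezing.

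*(iii) The surviving main elements of a new block at $u$ are not $n_{t+1}$-colorable in the updated $\mathcal M_u/I_u$.* Let $W_i$ be the set of vertices other than $u$ in the edges of the $i$-th middle block. The sets $W_i$ are disjoint, and their union $W$ has size at most $k\Lambda$. Freeze the private randomness of $u$ and the clocks of the following edges:

- the edges containing $u$;
- the edges containing two vertices of $W$;
- for each $v\in W$, the edges in those middle blocks at $v$ that contain an edge of the new block under consideration.

The process at $u$ is now determined. Let $A_i$ be the final union of its passive layers for the $i$-th middle block. This set is $n_t\ell$-colorable in the updated $\mathcal M_u/I_u$. Let $J_i$ be the set of surviving elements of $A_i$.

At each $v\in W$, the initial passive layers relevant to these elements are also determined. Different vertices of $W$ share no unfrozen clock, so these layers evolve independently at different vertices. In particular, $J_1,\dots,J_q$ are mutually independent.

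Each $v\in W$ lies in at most $k\Lambda b+\Lambda^2$ frozen edges, and each of these meets at most $\Lambda$ active layers at $v$. So at all times an element has $o(\gamma L_t)$ frozen partners at $v$, and it is deleted there at rate at least $\rho_t-\gamma/k$. An element of $A_i$ therefore lies in $J_i$ with probability at most
$$\exp(-(k-1)(\rho_t-\gamma/k)\eta)\le\exp(-(k-1)\rho_t\eta)+\gamma.$$
Lemma VI.1 gives the required bound.

*(iv) More than $2k\eta L_t$ main elements of an open edge become dead.* Each dies at rate at most $k$, and at most $k\Lambda$ die at once. Apply Lemma IV.1(a).

*(v) A vertex has more than $d_{t+1}$ silent edges, or more than $3k\eta^2d_t$ wasted rings in its edges.* Here a ring is *wasted* if its element is already dead while at most $2k\eta L_t$ elements of its list are dead. The first count is dominated by a binomial variable with mean at most $\exp(-\eta)d_t$. Wasted rings occur at total rate at most $2k\eta d_t$, so the second count is dominated by a Poisson variable with mean $2k\eta^2d_t$. Chernoff bounds apply to both.

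Each bad event depends only on variables within bounded distance in $H$, so it shares variables with $D^{O(1)}$ others. By Lemma I.2, some outcome avoids them all.

In this outcome, the absence of (i) and (ii) lets us trim the surviving lists to sizes $L_{t+1}$ and $Q_{t+1}$, which gives invariants 1 and 3. The absence of (iii) gives invariant 2. The absence of (iv) implies that every newly abandoned edge has a wasted ring, so the absence of (v) gives invariant 4. ∎
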